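\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks[2]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\Ph}{\hat P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Inference for Rank-Rank Regressions\\ Under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The OLS slope in a rank-rank regression is known to be asymptotically normal when the data are i.i.d.\ and the number of covariates is fixed. We remove both restrictions. If sample means converge at rate $r_n$, one function at a time, and there are $d=o(r_n)$ covariates, then the estimation error equals the mean of the known influence function up to a remainder of order $(d+\log r_n)/r_n^2$. This follows from a finite-sample inequality that holds for every joint distribution of the observations and sampling weights, with or without ties. It applies even when the empirical process is not tight. For $r_n=\sqrt n$ and unknown dependence, no estimator has a remainder of smaller order, and no estimator is uniformly root-$n$ consistent if $d/\sqrt n\to\infty$. We also justify clustered standard errors and general bootstrap schemes.
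\end{abstract}

\section{Introduction}

Economists often measure intergenerational mobility by regressing the income rank of a child on the income rank of a parent and on covariates, following Chetty et al.\ (2014). The data in such studies are seldom a simple random sample. Siblings share parents, neighbors share local shocks, and surveys come with weights. Of the 85 regressions involving ranks that report standard errors in the survey of Chetverikov and Wilhelm (2023, henceforth CW), 37 cluster them.

CW supply the distribution theory for the OLS slope $\hat\rho$. Their Theorem 1 states that $\hat\rho-\rho$ equals the sample mean of an explicit influence function $\psi$ up to $o_P(n^{-1/2})$. It permits ties and covariates. It requires i.i.d.\ sampling from a fixed distribution, a fixed number of covariates, and finite fourth moments.

In this paper, we show that the expansion requires no model of dependence at all. First, we prove a finite-sample inequality (Theorem \ref{t:main}). Suppose that each individual sample mean in a natural class is within $\delta$ of its population value, except with probability $\tau$. Then, with $d$ covariates and $d\delta$ small, the remainder is at most of order $\delta^2(d+\log(1/\delta))$, except with probability $C\tau$. Second, we deduce that CW's theorem holds, with the appropriate variance, under \emph{every} sampling scheme for which scalar sample means obey a central limit theorem (Theorem \ref{t:asy}). Slower rates, non-normal limits, and a growing number of covariates are covered as well. Third, we prove matching lower bounds that apply to all estimators (Theorem \ref{t:lower}). We then turn to standard errors, the bootstrap, and other regressions involving ranks, including those with many fixed effects. Along the way, we answer in the negative a question of CW about the Eicker--White variance.

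Our paper belongs to the literature on rank statistics that goes back to Hoeffding (1948). The closest results for dependent data concern rank correlations. Pohle, Wermuth and Wei\ss{} (2025) treat weakly dependent time series with ties. Tsyawo (2026) treats U-statistics, including Spearman's correlation, under clustering and weak dependence. Both specify the form of the dependence. Beutner and Z\"ahle (2012) instead derive limits of V-statistics from weak convergence of an empirical process, which can fail under our conditions. Chernozhukov et al.\ (2024) study conditional ranks and hence a different estimand.

For regressions in levels, Kuchibhotla, Brown and Buja (2018) stress that limit theorems for sample moments are all that OLS needs. There the estimator is a smooth function of finitely many means, which is not true with ranks. With independent data in levels, OLS inference is available up to about $d=\sqrt n$ (Kuchibhotla, Rinaldo and Wasserman, 2020), and bias corrections go much further (Chang, Kuchibhotla and Rinaldo, 2023; Chang and Kuchibhotla, 2026). Our lower bound shows that no such correction exists for rank-rank regressions when the dependence is unknown.

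The proofs draw on classical ideas. Lemma \ref{l:square} is a quantitative form of the little Grothendieck theorem for operators into spaces of random variables (see Maurey, 1974), for which we give a direct proof. We combine it with the dyadic decomposition of Rademacher and Menshov. The resulting logarithm is that of the triangular projection (Kwapie\'n and Pe\l czy\'nski, 1970). Shen, Han and Witten (2020) also expand kernels into products of bounded functions, under geometric mixing. Our lower bounds use random perturbations of the kind familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988).

\section{Motivation}\label{s:mot}

We first fix notation. We then explain why two natural shortcuts, the functional delta method and ignoring the noise in the ranks, do not give a general theory.

\subsection{Rank-Rank Regressions}

Let $P$ be the population distribution of $Z=(X,W,Y)$, where $X$ and $Y$ are scalar and $W\in\mathbb R^d$, $d\ge1$. For a signed measure $Q$ we write $Qf:=\int f\,dQ$. All functions are measurable. Fix a tie-breaking parameter $\omega\in[0,1]$ and let
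$$I(u,v):=\omega\ind\{u\le v\}+(1-\omega)\ind\{u<v\},\qquad R_X(x):=P\,I(X,x),\qquad R_Y(y):=P\,I(Y,y).$$
With $V:=(R_X(X),W')'$, consider the linear projections
\begin{align*}
R_Y(Y)&=\rho R_X(X)+W'\beta+\varepsilon, & P[\varepsilon V]&=0,\\
R_X(X)&=W'\gamma+\nu, & P[\nu W]&=0.
\end{align*}

\begin{assumption}\label{a:pop}
$P\|W\|^2<\infty$, the matrix $P[WW']$ is invertible, and $\sigma_\nu^2:=P\nu^2>0$.
\end{assumption}

The data enter through a weighted empirical measure, $\Ph f:=\sum_i\pi_if(Z_i)$. The sum is finite, and the weights are nonnegative and sum to one. The points and weights may have \emph{any} joint distribution. The leading case is $n$ points with weights $1/n$. We reserve $\Pr$ and $E$ for the randomness in $\Ph$ and in auxiliary variables.

The estimated ranks are $\hat R_X(x):=\Ph I(X,x)+\zeta$ and $\hat R_Y(y):=\Ph I(Y,y)+\zeta$, where $\zeta\in[0,1/n]$. The estimator $(\hat\rho,\hat\beta)$ is any measurable minimizer of $\Ph(\hat R_Y(Y)-r\hat R_X(X)-W'b)^2$ over $(r,b)$. Equal weights and $\zeta=(1-\omega)/n$ give the estimator of CW. Their influence function can be written as
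\begin{equation}\label{e:psi}
\psi(z):=\sigma_\nu^{-2}\{\varepsilon(z)\nu(z)+h_2(x,y)+h_3(x)\},
\end{equation}
where $h_2(x,y):=P[(I(y,Y)-\rho I(x,X))\nu]$ and $h_3(x):=P[\varepsilon I(x,X)]$. Each of the three terms has $P$-mean zero. In the i.i.d.\ case the asymptotic variance is $\sigma^2:=P\psi^2$.

\subsection{Two Shortcuts That Fail}

The usual route to dependent data passes through weak convergence of the empirical process. This asks for strictly more than central limit theorems for sample means.

\begin{lemma}\label{l:nottight}
Let $W=1$ and let $(X,Y)$ be uniform on $[0,1]^2$ under $P$. There is a triangular array of equally weighted observations, each with law $P$, such that $\sqrt n(\Ph-P)f\to_DN(0,\Var_Pf)$ for every bounded $f$, whereas $\sqrt n\sup_x|\hat R_X(x)-R_X(x)|\to_P\infty$.
\end{lemma}

Our theory will show that $\sqrt n(\hat\rho-\rho)$ is nevertheless asymptotically normal in this example.

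The second shortcut is to use conventional robust or clustered standard errors, which omit $h_2$ and $h_3$. For i.i.d.\ data, the Eicker--White estimator converges to $\sigma_{EW}^2:=P[\varepsilon^2\nu^2]/\sigma_\nu^4$. CW (footnote 6) leave open whether $\sigma^2_{EW}/\sigma^2$ is bounded away from zero when $W=1$ and the marginals are continuous, and they expect that it is. It is not.

\begin{lemma}\label{l:EW}
For $a\in(0,1/2)$ there are distributions with $W=1$ and continuous marginals for which $\sigma^2=9a/4+O(a^2)$ and $\sigma_{EW}^2=O(a^2)$ as $a\to0$.
\end{lemma}

Thus the limiting coverage of conventional robust intervals can be arbitrarily close to zero, and the full function $\psi$ is needed.

\section{A General Theory Under Arbitrary Dependence}\label{s:gen}

\subsection{Asymptotic Linearity Result}

Let $\mathcal G$ consist of the constant $1$, the residual $\varepsilon$, and all linear combinations $u'V$ with $P(u'V)^2=1$. Let $\mathcal F$ consist of all $f$ such that $|f|\le|g_1g_2|$ everywhere for some $g_1,g_2\in\mathcal G$. Define
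\begin{equation}\label{e:tau}
\tau(\delta):=\sup_{f\in\mathcal F}\ \Pr\big(|\Ph f-Pf|>\delta\big).
\end{equation}
The supremum is outside the probability, so $\tau$ concerns one scalar mean at a time. For example, put $\kappa:=\sup_{g\in\mathcal G}Pg^4$. For an i.i.d.\ sample, Chebyshev's inequality gives $\tau(\delta)\le\kappa/(n\delta^2)$. The following is our main result.

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ such that, under Assumption \ref{a:pop}, for every weighted empirical measure $\Ph$ and every $\delta\in[n^{-1/2},c\sigma_\nu/d]$,
$$\Pr\Big(|\hat\rho-\rho-\Ph\psi|>C\sigma_\nu^{-3}\,\delta^2\{d+\log(1/\delta)\}\Big)\le C\,\tau(\delta).$$
\end{theorem}

For the asymptotic version, let $r_n\to\infty$ with $r_n=O(\sqrt n)$. We consider two alternative conditions.

\begin{assumption}\label{a:fixed}
$P$ does not depend on $n$, and $r_n(\Ph-P)f=O_P(1)$ for each fixed $f$ with $|f(z)|\le1+\|w\|^2$.
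\end{assumption}

\begin{assumption}\label{a:grow}
$P$ and $d$ may depend on $n$, $\sigma_\nu$ is bounded away from zero, $d=o(r_n)$, and $\lim_{M\to\infty}\limsup_{n\to\infty}\tau(M/r_n)=0$.
\end{assumption}

Assumption \ref{a:fixed} imposes neither uniformity in $f$ nor finite variances. It holds whenever each $r_n(\Ph-P)f$ has a limit in distribution.

\begin{theorem}\label{t:asy}
Under Assumption \ref{a:pop} and either Assumption \ref{a:fixed} or Assumption \ref{a:grow},
$$\hat\rho-\rho=\Ph\psi+O_P\Big(\frac{d+\log r_n}{r_n^2}\Big)=\Ph\psi+o_P(r_n^{-1}).$$
Hence $r_n(\hat\rho-\rho)$ converges in distribution if and only if $r_n\Ph\psi$ does, and the limits agree.
\end{theorem}

For i.i.d.\ data with $P\|W\|^4<\infty$, Assumption \ref{a:fixed} holds with $r_n=\sqrt n$. Theorem \ref{t:asy} therefore contains Theorem 1 of CW. The proofs are in Appendix \ref{app:main}.

\begin{remark}[clusters and networks]\label{r:graph}
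Let the weights be equal and let each $Z_i$ have law $P$. Suppose that $Z_i$ and $Z_j$ are independent for all but at most $n^2/N$ ordered pairs $(i,j)$, counting the diagonal among the exceptions. Each covariance is at most $Pf^2$, so
\begin{equation}\label{e:graph}
\Var(\Ph f)\le Pf^2/N,\qquad \tau(\delta)\le\kappa/(N\delta^2).
\end{equation}
If $\kappa$ and $1/\sigma_\nu$ are bounded and $d=o(\sqrt N)$, the remainder is $O_P((d+\log N)/N)$. Only pairwise independence is used. This covers clusters of unequal and unbounded sizes, multiway clustering, and dyadic data. \QEDA
\end{remark}

\begin{remark}[time series]
Let $(Z_i)$ be strictly stationary with summable strong mixing coefficients, and let $W$ be bounded. Bounded functions of such a sequence satisfy the central limit theorem with the long-run variance (Ibragimov, 1962). Hence $\sqrt n(\hat\rho-\rho)\to_DN(0,\sum_{k\in\mathbb Z}E[\psi(Z_0)\psi(Z_k)])$, whatever the marginal distributions. The same one-line argument imports any other scalar limit theorem that covers the functions in Assumption \ref{a:fixed}. \QEDA
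\end{remark}

\begin{remark}[fewer moments]
Let the data be i.i.d.\ with $P\|W\|^q<\infty$ for some $q\in(8/3,4)$. By the Marcinkiewicz--Zygmund law of large numbers, Assumption \ref{a:fixed} holds with $r_n=n^{1-2/q}$. The remainder is then $O_P(n^{4/q-2}\log n)=o_P(n^{-1/2})$. So CW's expansion survives without fourth moments, and so does their normal limit as long as $\sigma^2<\infty$. \QEDA
\end{remark}

\subsection{Optimality}

Take equal weights. Let $\mathcal M_{n,d}$ be the set of pairs consisting of a population $P$ and a joint law of $(Z_1,\dots,Z_n)$ such that each $Z_i$ has law $P$, Assumption \ref{a:pop} holds, $\sigma_\nu\ge1/5$, $\kappa\le180$, and
$$\Var(\Ph f)\le2Pf^2/n\qquad\text{for all }f\in L^2(P).$$
The dependence allowed here is mild, since it at most doubles the i.i.d.\ variance bound. If $d=o(\sqrt n)$, Theorem \ref{t:main} shows that the OLS remainder is $O_P((d+\log n)/n)$ uniformly over $\mathcal M_{n,d}$. Neither term can be reduced by changing the estimator.

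\begin{theorem}\label{t:lower}
Let $1\le d=d_n\le n/4$ and let $\tilde\rho$ be any estimator based on $Z_1,\dots,Z_n$.
\begin{enumerate}
\item[(i)] For an absolute constant $c>0$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal M_{n,d}}\Pr\Big(|\tilde\rho-\rho-\Ph\psi|\ge c\,\frac{d+\log n}{n}\Big)\ge\frac12 .$$
\item[(ii)] If $d\ge3$, then $\sup_{\mathcal M_{n,d}}\Pr\big(|\tilde\rho-\rho|\ge d/(24n)\big)\ge1/2$.
\end{enumerate}
\end{theorem}

Thus $\sqrt n$ is the critical number of covariates in this class. OLS is root-$n$ consistent when $d/\sqrt n\to0$, and no estimator is when $d/\sqrt n\to\infty$. These lower bounds use the fact that the dependence is unknown. We do not claim them for samples known to be independent.

\subsection{Consistent Estimation of the Variance}

Let $\hat\varepsilon$ be the residual of the rank-rank regression, let $\hat\nu$ be the residual from regressing $\hat R_X(X)$ on $W$, and put $\hat\sigma_\nu^2:=\Ph\hat\nu^2$. As in CW, estimate $\psi$ by
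$$\hat\psi(z):=\hat\sigma_\nu^{-2}\big\{\hat\varepsilon(z)\hat\nu(z)+\Ph[(I(y,Y)-\hat\rho I(x,X))\hat\nu]+\Ph[\hat\varepsilon I(x,X)]\big\}.$$
For a symmetric positive semidefinite $n\times n$ matrix $K$, let
$$\hat s^2:=n^{-2}\sum_{i,j}K_{ij}\hat\psi(Z_i)\hat\psi(Z_j),$$
and let $\tilde s^2$ be the same expression with $\psi$ in place of $\hat\psi$. Clustered and Newey--West estimators have this form.

\begin{lemma}\label{l:var}
Suppose that Assumptions \ref{a:pop} and \ref{a:grow} hold, the weights are equal, each $Z_i$ has law $P$, and $\kappa=O(1)$. Then
$$\hat s-\tilde s=O_P\Big(\frac{d+\log r_n}{r_n}\sqrt{\frac{\|K\|_{op}}{n}}\Big).$$
\end{lemma}

We spell out the consequence for clustered samples. Suppose that the sample consists of independent clusters of nonrandom sizes $n_1,\dots,n_G$, with arbitrary dependence inside each cluster. Let $K_{ij}$ indicate that $i$ and $j$ share a cluster. Put
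$$\bar n:=\max_gn_g,\qquad N:=\frac{n^2}{\sum_gn_g^2},\qquad \Psi_g:=\frac1n\sum_{i\in g}\psi(Z_i),\qquad s_n^2:=\sum_gE\Psi_g^2 .$$

\begin{theorem}\label{t:cluster}
Let the weights be equal and let each $Z_i$ have law $P=P_n$ satisfying Assumption \ref{a:pop}, with $\kappa$ and $1/\sigma_\nu$ bounded. Suppose that $N\to\infty$, that the array $(\Psi_g/s_n)$ satisfies Lindeberg's condition, and that
\begin{equation}\label{e:cl}
(d+\log N)^2\,\bar n/(nN)=o(s_n^2).
\end{equation}
Then $(\hat\rho-\rho)/\hat s\to_DN(0,1)$.
\end{theorem}

For i.i.d.\ data, \eqref{e:cl} reads $d+\log n=o(\sigma\sqrt n)$. For $G$ clusters of equal size with $s_n^2$ of order $1/G$, it reads $d=o(\sqrt G)$, however large the clusters are.

\begin{remark}[bootstrap]
A bootstrap sample is another weighted empirical measure $\Ph^*$. Let $\hat\rho^*$ be computed from it, with the ranks recomputed. Suppose that $\Ph$ and $\Ph^*$ both satisfy the conditions of Theorem \ref{t:asy} with the same $P$ and $r_n$, probabilities being taken jointly over the data and the resampling. Subtracting the two expansions gives
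$$r_n(\hat\rho^*-\hat\rho)=r_n(\Ph^*-\Ph)\psi+o_P(1).$$
By Markov's inequality, the last term is also negligible conditionally on the data, in probability. Such a scheme is therefore consistent for $\hat\rho$ exactly when it is consistent for the single mean $\Ph\psi$. \QEDA
\end{remark}

\section{Other Regressions Involving Ranks}\label{s:other}

The argument applies whenever the outcome and the regressors are affine in finitely many ranks. Let $z$ range over any measurable space, and let $t_1,\dots,t_J$, $J\ge1$, be real functions of $z$. Put $R_j(z):=\int I(t_j(\tilde z),t_j(z))\,dP(\tilde z)$. Define $\hat R_j$ in the same way with $\Ph$, adding $\zeta$. Consider
$$U:=a_0+\sum_{j=1}^Jb_{0j}R_j\in\mathbb R,\qquad V:=a+\sum_{j=1}^Jb_jR_j\in\mathbb R^p,$$
where $a_0,a$ are known square integrable functions of $z$ and $b_{0j},b_j$ are known bounded functions. Assume that $\Sigma:=P[VV']$ is invertible. Let $\theta:=\Sigma^{-1}P[VU]$ and $\varepsilon:=U-\theta'V$, and scale $U$ so that $P\varepsilon^2\le1$. Define $\mathcal G$, $\mathcal F$ and $\tau$ as in \eqref{e:tau} with these $V$ and $\varepsilon$. Let $\hat U,\hat V$ use $\hat R_j$ in place of $R_j$, and let $\hat\theta$ be the least squares coefficient of $\hat U$ on $\hat V$ under $\Ph$.

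Put $\bar b_j:=b_{0j}-\theta'b_j$. Let $B\ge1$ bound both $\sum_j\sup_z|\bar b_j|$ and $\sum_j\sup_z\|\Sigma^{-1/2}b_j\|$. For $\lambda$ with $\lambda'\Sigma^{-1}\lambda=1$, define $v:=\lambda'\Sigma^{-1}V$, $q_j:=\bar b_jv+(\lambda'\Sigma^{-1}b_j)\varepsilon$, and
$$\psi_\lambda(z):=\varepsilon(z)v(z)+\sum_{j=1}^J\int\{I(t_j(z),t_j(\tilde z))-R_j(\tilde z)\}\,q_j(\tilde z)\,dP(\tilde z).$$

\begin{theorem}\label{t:general}
There are absolute constants $c,C>0$ such that, for $\delta\in[n^{-1/2},c/(p+B)]$,
$$\Pr\Big(|\lambda'(\hat\theta-\theta)-\Ph\psi_\lambda|>C\delta^2\{p+B^2+B\log(1/\delta)\}\Big)\le CJ\tau(\delta).$$
If $P$ and the specification are fixed and $r_n(\Ph-P)f=O_P(1)$ for each $f$ with $|f|\le1+a_0^2+\|a\|^2$, then $\lambda'(\hat\theta-\theta)=\Ph\psi_\lambda+O_P(r_n^{-2}\log r_n)$.
\end{theorem}

This covers all coefficients in rank-rank, level-rank and rank-level regressions. Multiplying the variables by group indicators gives regressions within subpopulations that use national ranks.

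\begin{remark}[many fixed effects]
Group fixed effects need not be counted in $p$. Let $z$ be an ordered pair of observations, and let $\Ph$ give mass $1/(nn_g)$ to each of the $n_g^2$ pairs in group $g$. Both marginals of $\Ph$ are the ordinary empirical distribution, so the ranks are the usual ones. For any vectors $v_i$ with group mean $\bar v_g$,
$$n_g^{-1}\sum_{i,j\in g}(v_i-v_j)(v_i-v_j)'=2\sum_{i\in g}(v_i-\bar v_g)(v_i-\bar v_g)'.$$
Hence the regression in pairwise differences, which has $J=4$, is the fixed effects regression. Suppose, for instance, that the groups are i.i.d.\ sibling pairs, $W$ has finite fourth moments, and the within-family Gram matrix is invertible. Theorem \ref{t:general} with $P=E\Ph$ then gives root-$n$ normality around the within-family projection coefficient, although there are $n/2$ dummies. \QEDA
\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
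Beutner, E. and H. Z\"ahle (2012): ``Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes,'' \emph{Bernoulli}, 18, 803--822.

Bickel, P. J. and Y. Ritov (1988): ``Estimating integrated squared density derivatives: sharp best order of convergence estimates,'' \emph{Sankhy\=a A}, 50, 381--393.

Chang, W. and A. K. Kuchibhotla (2026): ``Sharp debiasing for smooth functional estimation in Banach spaces,'' arXiv:2604.01470.

Chang, W., A. K. Kuchibhotla and A. Rinaldo (2023): ``Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$,'' arXiv:2307.00795.

Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren and F. Vella (2024): ``Conditional rank-rank regression,'' arXiv:2407.06387.

Chetty, R., N. Hendren, P. Kline and E. Saez (2014): ``Where is the land of opportunity? The geography of intergenerational mobility in the United States,'' \emph{Quarterly Journal of Economics}, 129, 1553--1623.

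Chetverikov, D. and D. Wilhelm (2023): ``Inference for rank-rank regressions,'' arXiv:2310.15512, version of August 2026.

Hoeffding, W. (1948): ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

Ibragimov, I. A. (1962): ``Some limit theorems for stationary processes,'' \emph{Theory of Probability and Its Applications}, 7, 349--382.

Kuchibhotla, A. K., L. D. Brown and A. Buja (2018): ``Model-free study of ordinary least squares linear regression,'' arXiv:1809.10538.

Kuchibhotla, A. K., A. Rinaldo and L. Wasserman (2020): ``Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension,'' arXiv:2007.09751.

Kwapie\'n, S. and A. Pe\l czy\'nski (1970): ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Mathematica}, 34, 43--68.

Maurey, B. (1974): \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque, 11.

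Pohle, M.-O., J.-L. Wermuth and C. H. Wei\ss{} (2025): ``Asymptotic inference for rank correlations,'' arXiv:2512.14609.

Shen, Y., F. Han and D. Witten (2020): ``Exponential inequalities for dependent V-statistics via random Fourier features,'' arXiv:2001.01297.

Tsyawo, E. S. (2026): ``Limit theory for U-statistics under clustered and weakly dependent data,'' arXiv:2608.18443.
\par}

\appendix
\section{Proof of the Main Result}\label{app:main}

Write $\mu:=\Ph-P$, and let $\|\cdot\|_n$ be the $L^2(\Ph)$ norm of a scalar or vector function. The letter $C$ denotes absolute constants whose values may change. We first prove the theorems and then the four lemmas on which they rest.

\begin{proof}[Proof of Theorem \ref{t:main}]
Apply Theorem \ref{t:general} with $J=2$, $t_1=x$, $t_2=y$, $U=R_Y(Y)$, $V=(R_X(X),W')'$ and $p=d+1$. Let $e_1$ be the first unit vector. Partitioned inversion gives $e_1'\Sigma^{-1}V=\nu/\sigma_\nu^2$ and $e_1'\Sigma^{-1}e_1=\sigma_\nu^{-2}$. Since ranks lie in $[0,1]$, we have $P\varepsilon^2\le1$, $\sigma_\nu\le1$ and $|\rho|=|P[R_Y(Y)\nu]|/\sigma_\nu^2\le1/\sigma_\nu$. We may thus take $B=2/\sigma_\nu$.

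With $\lambda=\sigma_\nu e_1$ we get $v=\nu/\sigma_\nu$, $q_1=(\varepsilon-\rho\nu)/\sigma_\nu$ and $q_2=\nu/\sigma_\nu$. Moreover, $P[R_1q_1+R_2q_2]=0$, so that $\psi_\lambda=\sigma_\nu\psi$. Dividing by $\sigma_\nu$ and using $p+B\le4d/\sigma_\nu$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
Replacing $(V,\theta,\lambda)$ by $(\Sigma^{-1/2}V,\Sigma^{1/2}\theta,\Sigma^{-1/2}\lambda)$, we may assume that $\Sigma=I_p$ and $\|\lambda\|=1$. Put $\Delta_j:=\hat R_j-\zeta-R_j$. We use Lemma \ref{l:gram}, and we apply Lemma \ref{l:rank} to each of the two summands of $q_j$, divided by the supremum of its bounded factor. Outside an event of probability $CJ\tau(\delta)$, this gives
\begin{gather}
\|\mu(VV')\|_F\le2p\delta,\qquad \|\mu(vV)\|\vee\|\mu(\varepsilon V)\|\le2\sqrt p\,\delta,\qquad|\mu(\varepsilon^2)|\le\delta,\label{e:good1}\\
\max_j\|\Delta_j\|_n\le C\delta,\qquad\sum_j|\mu(q_j\Delta_j)|\le CB\delta^2\log(1/\delta).\label{e:good2}
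\end{gather}
We work on the event where these hold. For $c$ small, \eqref{e:good1} implies $\|\varepsilon\|_n\le2$ and $\|u'V\|_n\le2$ for all unit vectors $u$.

Write $\hat V=V+e$ and $\hat U-\theta'\hat V=\varepsilon+e_0$, where
$$e:=\sum_jb_j(\Delta_j+\zeta),\qquad e_0:=\sum_j\bar b_j(\Delta_j+\zeta).$$
Since $\zeta\le\delta^2$, we have $\|e\|_n+\|e_0\|_n\le CB\delta$. Let $\hat\Sigma:=\Ph[\hat V\hat V']$ and $\hat S:=\Ph[\hat V(\varepsilon+e_0)]$. By the Cauchy--Schwarz inequality and $B\delta\le1$,
$$\|\hat\Sigma-I_p-\mu(VV')\|_{op}\le CB\delta,\qquad\|\hat S-\mu(\varepsilon V)\|\le CB\delta.$$
Hence $\|\hat\Sigma-I_p\|_{op}\le1/2$ for $c$ small. The normal equations $\hat\Sigma(\hat\theta-\theta)=\hat S$ and \eqref{e:good1} now yield
\begin{equation}\label{e:rate}
\|\hat\theta-\theta\|\le C(\sqrt p+B)\delta,\qquad\|(\hat\Sigma-I_p)\lambda\|\le C(\sqrt p+B)\delta.
\end{equation}
Therefore
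$$|\lambda'(\hat\theta-\theta)-\lambda'\hat S|=|\lambda'(\hat\Sigma-I_p)(\hat\theta-\theta)|\le C(p+B^2)\delta^2.$$
Since $ve_0+(\lambda'e)\varepsilon=\sum_jq_j(\Delta_j+\zeta)$,
$$\lambda'\hat S=\Big\{\Ph[v\varepsilon]+\sum_jP[q_j\Delta_j]\Big\}+\sum_j\mu(q_j\Delta_j)+\zeta\sum_j\Ph q_j+\Ph[(\lambda'e)e_0].$$
The term in braces equals $\Ph\psi_\lambda$ by Fubini's theorem. The other three terms are bounded in absolute value by $CB\delta^2\log(1/\delta)$, $4B\delta^2$ and $CB^2\delta^2$. This proves the inequality. The last statement follows by taking $\delta=M/r_n$ with $M$ large and using Lemma \ref{l:baire}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:asy}]
By Lemma \ref{l:baire}, Assumption \ref{a:fixed} implies Assumption \ref{a:grow}. For any large fixed $M$, the value $\delta=M/r_n$ is admissible in Theorem \ref{t:main} for all large $n$. Let $n\to\infty$ and then $M\to\infty$.
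\end{proof}

Below, $\xi$ denotes a vector of independent uniform signs that is independent of the data. For a fixed vector $x$, we have $E(\xi'x)^4\le3\|x\|^4$. The Paley--Zygmund inequality thus gives
\begin{equation}\label{e:PZ}
\Pr(|\xi'x|\ge\|x\|/2)\ge3/16.
\end{equation}

\begin{lemma}\label{l:square}
Let $g\in\mathcal F$, and let $f_1,\dots,f_m$ satisfy $\sum_kf_k^2\le1$ everywhere. Then
$$\Pr\Big(\sum_k\{\mu(gf_k)\}^2>(128\,\delta)^2\Big)\le16\,\tau(\delta).$$
\end{lemma}

\begin{proof}
Call a finite family $\mathbf f=(f_k)$ admissible if $\sum_kf_k^2\le1$. For a finite signed measure $\eta$, put $\|\mathbf f\|_\eta:=\{\sum_k(\eta f_k)^2\}^{1/2}$. For admissible families, this is at most the total variation of $\eta$. We construct a random function $\phi$ with $|\phi|\le1$ such that, for \emph{every} $\eta$,
\begin{equation}\label{e:test}
\Pr(|\eta\phi|\ge\|\mathbf f\|_\eta/128)\ge1/16 .
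\end{equation}

{\bf Step 1.} For $\xi\in\{\pm1\}^m$, let $S_\xi:=\sum_k\xi_kf_k$, and let $T_\xi$ be $S_\xi$ clipped to $[-16,16]$. Since $(|s|-16)_+\le s^2/64$, we have $E(S_\xi-T_\xi)^2\le3/4096\le32^{-2}$ pointwise. So the family
$$\mathbf f^+:=\big(32\cdot2^{-m/2}(S_\xi-T_\xi)\big)_{\xi\in\{\pm1\}^m}$$
is admissible, and $E\{\eta(S_\xi-T_\xi)\}^2=\|\mathbf f^+\|_\eta^2/1024$.

Suppose that $\|\mathbf f\|_\eta>0$ and $\|\mathbf f^+\|_\eta\le2\|\mathbf f\|_\eta$. Then Chebyshev's inequality gives $\Pr(|\eta(S_\xi-T_\xi)|>\|\mathbf f\|_\eta/4)\le1/16$. Together with \eqref{e:PZ}, this yields
\begin{equation}\label{e:clip}
\Pr(|\eta T_\xi|\ge\|\mathbf f\|_\eta/4)\ge1/8 .
\end{equation}

{\bf Step 2.} Define nonrandom families $\mathbf f^0:=\mathbf f$ and $\mathbf f^{\ell+1}:=(\mathbf f^\ell)^+$. Let $T^\ell$ be the clipped random sum built from $\mathbf f^\ell$, with signs independent across $\ell$. Put $\phi:=\sum_{\ell\ge0}2^{-\ell}T^\ell/32$. Then $|\phi|\le1$, and the construction does not involve $\eta$.

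Fix $\eta$ with $\|\mathbf f\|_\eta>0$; otherwise \eqref{e:test} is trivial. The numbers $\|\mathbf f^\ell\|_\eta$ are bounded, so some $\ell$ maximizes $2^{-\ell}\|\mathbf f^\ell\|_\eta$. For this $\ell$,
$$\|\mathbf f^{\ell+1}\|_\eta\le2\|\mathbf f^\ell\|_\eta\qquad\text{and}\qquad2^{-\ell}\|\mathbf f^\ell\|_\eta\ge\|\mathbf f\|_\eta.$$
By \eqref{e:clip}, the $\ell$-th summand of $\eta\phi$ has absolute value at least $\|\mathbf f\|_\eta/128$ with probability at least $1/8$. The sum of the other summands is symmetric and independent of it. With conditional probability at least $1/2$, that sum is zero or has the same sign. This proves \eqref{e:test}.

{\bf Step 3.} Take $\phi$ independent of the data, and apply \eqref{e:test} conditionally on the data with $d\eta=g\,d\mu$. Every realization of $g\phi$ lies in $\mathcal F$. Fubini's theorem gives
$$\tfrac1{16}\Pr(\|\mathbf f\|_\eta>128\,\delta)\le\Pr(|\mu(g\phi)|>\delta)\le\tau(\delta).\qedhere$$
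\end{proof}

\begin{lemma}\label{l:rank}
Let $t$ be a real function of $z$, let $|q|\le|g|$ for some $g\in\mathcal G$, and let $0<\delta\le1/3$. Put $\Delta(z):=\int I(t(\tilde z),t(z))\,d\mu(\tilde z)$. With probability at least $1-C\tau(\delta)$:
\begin{enumerate}
\item[(i)] $\|\Delta\|_n\le C\delta$;
\item[(ii)] $|\mu(q\Delta)|\le C\delta^2\log(1/\delta)$;
\item[(iii)] $\sup_{x\in\mathbb R}\{|\mu(qI(x,t))|+|\mu(qI(t,x))|\}\le C\delta\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: a partition.} Cut the real line at the points $\inf\{x:P(t\le x)\ge j\delta^2\}$, for integers $1\le j<\delta^{-2}$. Treat each cut point as a cell of its own. Each remaining open interval has probability at most $\delta^2$. Add empty cells so that there are $2^L$ cells, with $L\le C\log(1/\delta)$. Let $A_1,\dots,A_{2^L}$ be their preimages under $t$, in increasing order. Call $A_k$ a point cell if it comes from a cut point, and a light cell otherwise. Define
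$$p_k:=P(A_k),\qquad m_k:=\mu(A_k),\qquad D_k:=\sum_{j<k}m_j.$$
A dyadic block is a union of the $A_k$ over $(i-1)2^\ell<k\le i2^\ell$, where $0\le\ell\le L$. Each $z$ lies in exactly $L+1$ blocks.

Apply Lemma \ref{l:square} to the three admissible families $(\ind_{A_k})_k$, $(\ind_D/\sqrt{L+1})_{D\text{ dyadic}}$ and $(\sqrt{p_k}\,\ind_{A_1\cup\dots\cup A_{k-1}})_k$. With probability at least $1-C\tau(\delta)$, for each $h\in\{1,q,|q|\}$,
\begin{equation}\label{e:sq}
\sum_k\{\mu(h\ind_{A_k})\}^2\le C\delta^2,\qquad\sum_{D\text{ dyadic}}\{\mu(h\ind_D)\}^2\le C(L+1)\delta^2,\qquad\sum_kp_kD_k^2\le C\delta^2.
\end{equation}
The rest of the proof is deterministic.

{\bf Step 2: within a cell.} For $h\in\{1,q\}$, put $u_k(h):=|\mu(h\ind_{A_k})|$ for point cells and $u_k(h):=(\Ph+P)(|h|\ind_{A_k})$ for light cells. Since $t$ is constant on a point cell, every bounded $\chi:\mathbb R\to\mathbb R$ satisfies
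\begin{equation}\label{e:cell}
|\mu(h\,\chi(t)\ind_{A_k})|\le u_k(h)\sup|\chi|\qquad\text{for all }k.
\end{equation}
On a light cell, $u_k(h)\le|\mu(|h|\ind_{A_k})|+2\delta\{P(h^2\ind_{A_k})\}^{1/2}$. As $Ph^2\le1$, \eqref{e:sq} gives $\sum_ku_k(h)^2\le C\delta^2$. On $A_k$ we have
$$\Delta=D_k+\chi_k(t),\qquad\text{where }\chi_k(x):=\mu(I(t,x)\ind_{A_k}),$$
and $\sup|\chi_k|\le u_k(1)$ by \eqref{e:cell}.

{\bf Step 3: proof of (i).} By Step 2, $\|\Delta\|_n^2\le2\sum_k(p_k+m_k)D_k^2+C\delta^2$. Since $\mu$ has total mass zero, $D_1=D_{2^L+1}=0$. Thus
$$0=\sum_k(D_{k+1}^3-D_k^3)=\sum_k(3D_k^2m_k+3D_km_k^2+m_k^3).$$
As $|D_k|\le1$ and $|m_k|\le1$, it follows that $|\sum_km_kD_k^2|\le\frac43\sum_km_k^2$. Now (i) follows from \eqref{e:sq}.

{\bf Step 4: proof of (ii).} We have
$$\mu(q\Delta)=\sum_{j<k}m_j\,\mu(q\ind_{A_k})+\sum_k\mu(q\,\chi_k(t)\ind_{A_k}).$$
The second sum is at most $\sum_ku_k(1)u_k(q)\le C\delta^2$ in absolute value. For each pair $j<k$, exactly one dyadic block $D$ has index $j$ in its left half $D^-$ and index $k$ in its right half $D^+$. Hence the first sum equals $\sum_D\mu(D^-)\mu(q\ind_{D^+})$, where $D$ ranges over blocks with at least two cells. By the Cauchy--Schwarz inequality and \eqref{e:sq}, its absolute value is at most $C(L+1)\delta^2$.

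{\bf Step 5: proof of (iii).} Let $x$ lie in the $k$-th cell. Outside $A_k$, each of $I(x,t)$ and $I(t,x)$ is the indicator of an initial or final run of cells. Such a run is a disjoint union of at most $L$ dyadic blocks. By \eqref{e:sq} and \eqref{e:cell}, each term in (iii) is at most $C\sqrt{L(L+1)}\,\delta+u_k(q)$.
\end{proof}

\begin{lemma}\label{l:gram}
Let $\Sigma=I_p$ and $g\in\mathcal G$. Then
$$\Pr(\|\mu(gV)\|>2\sqrt p\,\delta)\le6\tau(\delta),\qquad\Pr(\|\mu(VV')\|_F>2p\delta)\le16\tau(\delta).$$
\end{lemma}

\begin{proof}
For every sign vector, $\xi'V/\sqrt p\in\mathcal G$. The first bound follows from \eqref{e:PZ} with $x=\mu(gV)$ and Fubini's theorem, as in Step 3 of Lemma \ref{l:square}. Next let $\tilde\xi$ be an independent copy of $\xi$. For a fixed matrix $A$, we have $E(\xi'A\tilde\xi)^2=\|A\|_F^2$ and $E(\xi'A\tilde\xi)^4\le3E\|A\tilde\xi\|^4\le9\|A\|_F^4$. The Paley--Zygmund inequality gives $\Pr(|\xi'A\tilde\xi|\ge\|A\|_F/2)\ge1/16$. Since $(\xi'V)(\tilde\xi'V)/p\in\mathcal F$, the second bound follows in the same way.
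\end{proof}

\begin{lemma}\label{l:baire}
Let $P$ and the specification be fixed, and put $\Phi:=1+a_0^2+\|a\|^2$. If $r_n\mu f=O_P(1)$ for each $f$ with $|f|\le\Phi$, then $\sup_n\tau(M/r_n)\to0$ as $M\to\infty$.
\end{lemma}

\begin{proof}
This is the Banach--Steinhaus argument. Let $\mathbb B$ be the Banach space of measurable $f$ with finite norm $\sup|f|/\Phi$. For each $n$ and each realization of the data, $f\mapsto\mu f$ is continuous on $\mathbb B$. Fix $\alpha>0$. By Fatou's lemma, the sets
$$\mathbb B_k:=\{f\in\mathbb B:\sup_n\Pr(r_n|\mu f|>k)\le\alpha\},\qquad k=1,2,\dots,$$
are closed. By assumption they cover $\mathbb B$. By Baire's theorem, some $\mathbb B_k$ contains a closed ball, with center $f_0$ and radius $s>0$ say. If $f$ has norm at most $s$, writing $f=(f_0+f)-f_0$ gives $\sup_n\Pr(r_n|\mu f|>2k)\le2\alpha$. Since $\Sigma$ is invertible, $\mathcal F$ is a bounded subset of $\mathbb B$. Rescaling gives $\sup_n\tau(M/r_n)\le2\alpha$ for all large $M$.
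\end{proof}

\section{Additional Proofs}

\subsection{Proofs for Section \ref{s:gen}}

\begin{proof}[Proof of Theorem \ref{t:lower}]
{\bf Step 1: two readings of one sample.} We will construct a population $P_0$ with slope zero and influence function $\psi_0$, and a random distribution $Q$, such that
\begin{equation}\label{e:mix}
EQ=P_0,\qquad E(Qf-P_0f)^2\le P_0f^2/n\quad\text{for all }f\in L^2(P_0).
\end{equation}
Both $P_0$ and every realization of $Q$ will satisfy Assumption \ref{a:pop}, $\sigma_\nu\ge1/5$ and $\kappa\le180$. Given $Q$, draw $Z_1,\dots,Z_n$ i.i.d.\ from $Q$.

Conditionally on $Q$, this sample belongs to $\mathcal M_{n,d}$ with population $Q$. Unconditionally, it belongs to $\mathcal M_{n,d}$ with population $P_0$, by \eqref{e:mix} and the law of total variance. The estimator $\tilde\rho$ is the same under both readings. Let $\rho_Q,\psi_Q$ be the slope and influence function of $Q$, and put
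\begin{equation}\label{e:gap}
\Lambda:=(\rho_Q+\Ph\psi_Q)-\Ph\psi_0=(\rho_Q-Q\psi_0)+(\Ph-Q)(\psi_Q-\psi_0).
\end{equation}
By the triangle inequality and a union bound, for every $x>0$,
\begin{equation}\label{e:two}
\begin{split}
\Pr(|\Lambda|\ge2x)&\le2\sup_{\mathcal M_{n,d}}\Pr(|\tilde\rho-\rho-\Ph\psi|\ge x),\\
\Pr(|\rho_Q|\ge2x)&\le2\sup_{\mathcal M_{n,d}}\Pr(|\tilde\rho-\rho|\ge x).
\end{split}
\end{equation}

{\bf Step 2: the logarithm.} Under $P_0$, let $X,Y$ be independent and uniform on $[0,1]$. Let $W=(1,\xi')'$, where $\xi\in\{\pm1\}^{d-1}$ is independent of $(X,Y)$. Then $\psi_0=12(x-\frac12)(y-\frac12)$. Let $T$ be uniform on $[0,1]$. With sums over integers $n^{1/8}<k\le n^{1/4}$, define
$$\mathsf s(x):=\sum_k\sin2\pi k(x-T),\qquad\mathsf c(x):=\sum_k\cos2\pi k(x-T),\qquad H:=\sum_k\frac1k=\frac{\log n}8+o(1).$$
For $n\ge16$, let $Q$ have $P_0$-density $1+n^{-1/2}\{\mathsf s(x)+(2y-1)\mathsf c(x)\}$. This density is within $2n^{-1/4}$ of one, and $EQ=P_0$.

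Integrals without limits are over $[0,1]$. If a real function $\varphi\in L^2[0,1]$ has complex Fourier coefficients $\varphi_k$, orthogonality in $T$ gives
\begin{equation}\label{e:bessel}
E\Big(\int\varphi\,\mathsf s\Big)^2=E\Big(\int\varphi\,\mathsf c\Big)^2=\frac12\sum_{n^{1/8}<k\le n^{1/4}}|\varphi_k|^2\le\frac14\int\varphi^2.
\end{equation}
We have $\sqrt n(Q-P_0)f=\int f_0\,\mathsf s+\int f_1\,\mathsf c$, with $f_0(x):=P_0[f\mid X=x]$ and $f_1(x):=P_0[(2Y-1)f\mid X=x]$. Both functions have squared norm at most $P_0f^2$, so \eqref{e:mix} holds.

Under $Q$, the variable $Y$ is uniform, $\xi$ is independent of $(X,Y)$, and $X$ has cdf $x+n^{-1/2}\Gamma(x)$, where
$$\Gamma(x):=\int_0^x\mathsf s=\sum_k\frac{\cos2\pi kT-\cos2\pi k(x-T)}{2\pi k}.$$
Thus $\nu=X-\frac12+n^{-1/2}\Gamma(X)$ is uniform on $[-\frac12,\frac12]$, $\sigma_\nu^2=1/12$, and $\varepsilon=Y-\frac12-\rho_Q\nu$ satisfies $|\varepsilon|\le1$. Minkowski's inequality in the orthonormal basis $(1,\sqrt{12}\nu,\xi)$ gives $\kappa\le(1+\sqrt{9/5}+\sqrt3)^2<17$. The same bounds hold under $P_0$.

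For bounded $\varphi$ and $\chi$, the $Q$-covariance of $\varphi(X)$ and $\chi(Y)$ is $n^{-1/2}\int\varphi\,\mathsf c\cdot\int(2y-1)\chi(y)\,dy$. Consequently,
$$\rho_Q=\frac2{\sqrt n}\int\nu\,\mathsf c=Q\psi_0+\frac2n\int\Gamma\,\mathsf c=Q\psi_0-\frac H{2\pi n}.$$
By \eqref{e:mix}, $\rho_Q=O_P(n^{-1/2})$. The same covariance formula gives
$$Q[\ind\{Y\ge y\}\nu]=\frac{\rho_Q\,y(1-y)}2,\qquad Q[\ind\{X\ge x\}(Y-\tfrac12)]=\frac1{6\sqrt n}\int_x^1\mathsf c.$$
Substituting in \eqref{e:psi},
$$|\psi_Q-\psi_0|\le C|\rho_Q|+Cn^{-1/2}\Big(|\Gamma(x)|+\Big|\int_x^1\mathsf c\,\Big|\Big).$$
Applying \eqref{e:bessel} to indicators of intervals yields $Q(\psi_Q-\psi_0)^2=O_P(1/n)$. By Chebyshev's inequality given $Q$, the last term in \eqref{e:gap} is $O_P(1/n)$. Hence
\begin{equation}\label{e:gap1}
\Lambda=-\frac{\log n}{16\pi n}+O_P(1/n).
\end{equation}

{\bf Step 3: the dimension.} Let $d\ge3$. Under $P_0$, let $X$, $Y$ and the entries of $\xi\in\{\pm1\}^{d-1}$ be independent signs. Put $\tilde W:=\sqrt2\,\ind\{X=Y\}\xi$ and $W:=(1,\tilde W')'$. For every $\omega$, the ranks equal $X/4$ and $Y/4$ plus a constant. The slope is zero and $\psi_0=xy$.

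Let $k$ be the largest even integer not exceeding $d-1$, so that $k\ge d/2$. Put $t:=\sqrt{k/n}\le1/2$. Let $u\in\mathbb R^{d-1}$ have independent signs in its first $k$ entries and zero in the remaining entry, if there is one. Let $Q$ have $P_0$-density $1+t\,x\sgn(u'\tilde w)$, where $\sgn0:=0$. Then $EQ=P_0$.

To check \eqref{e:mix}, expand $\sgn(\xi_1+\dots+\xi_k)=\sum_S\alpha_S\prod_{i\in S}\xi_i$ over subsets $S$ of $\{1,\dots,k\}$. The function is odd, so $\alpha_S=0$ when $|S|$ is $0$ or $k$. It is symmetric and bounded by one, so all other coefficients satisfy $\alpha_S^2\le\binom k{|S|}^{-1}\le1/k$. Let $\bar f_S$ be the coefficients of $P_0[fX\ind\{X=Y\}\mid\xi_1,\dots,\xi_k]$ in the same basis. Then
$$Qf-P_0f=t\sum_S\alpha_S\bar f_S\prod_{i\in S}u_i.$$
Its mean square is at most $t^2P_0f^2/k=P_0f^2/n$.

The law of $(X,Y)$ and the law of $W$ are the same under $Q$ as under $P_0$. In particular, $Q[WW']=I_d$. Since $X=Y$ whenever $\tilde W\neq0$,
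$$b:=Q[X\tilde W]=Q[Y\tilde W]=\frac{t\,E|\xi_1+\dots+\xi_k|}{\sqrt2\,k}\,u .$$
H\"older's inequality gives $k/3\le(E|\xi_1+\dots+\xi_k|)^2\le k$, so that $t^2/6\le\|b\|^2\le t^2/2$. Under $Q$ we therefore have
$$\nu=\frac{X-b'\tilde W}4,\qquad\varepsilon=\frac{Y-b'\tilde W}4-\rho_Q\nu,\qquad\sigma_\nu^2=\frac{1-\|b\|^2}{16}>\frac1{25},$$
and
\begin{equation}\label{e:gap2}
\rho_Q=-\frac{\|b\|^2}{1-\|b\|^2}\le-\frac d{12n}.
\end{equation}

Every $g\in\mathcal G$ is almost surely a linear combination of $(1,X,Y,\tilde W)$, which is orthonormal under $P_0$. For such $g$, Minkowski's inequality gives $P_0g^4\le(3+\sqrt6)^2(P_0g^2)^2\le30(P_0g^2)^2$. The density of $Q$ lies in $[\frac12,\frac32]$, so $Qg^4\le180(Qg^2)^2$. Hence $\kappa\le180$ under both laws.

Under $Q$, the functions $\nu-X/4$ and $\varepsilon-Y/4$ have $L^4$ norm at most $Ct$. As $X$ and $Y$ are independent, it follows that $|h_2|+|h_3|\le Ct$ and $Q(\psi_Q-\psi_0)^2\le Ct^2$. Also $Q\psi_0=0$. So \eqref{e:gap} gives
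\begin{equation}\label{e:gap3}
\Lambda=\rho_Q+O_P(\sqrt d/n).
\end{equation}

{\bf Step 4: conclusion.} Part (ii) follows from \eqref{e:two} and \eqref{e:gap2}. For part (i), use Step 2 for those $n$ with $d<\log n$, and Step 3 for the other large $n$. By \eqref{e:gap1}--\eqref{e:gap3}, there is an absolute $c>0$ with $\Pr(|\Lambda|\ge2c(d+\log n)/n)\to1$. Apply \eqref{e:two}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
Let $\ell_n:=(d+\log r_n)/r_n\to0$ and $\theta:=(\rho,\beta')'$. By \eqref{e:rate}, $\|\Sigma^{1/2}(\hat\theta-\theta)\|=O_P(\sqrt d/r_n)$. The analogous bound holds for the regression of $R_X(X)$ on $W$, whose class $\mathcal F$ is contained in the present one because $\nu/\sigma_\nu\in\mathcal G$. By Lemma \ref{l:rank}(iii) with $q=1$, the errors in the ranks are uniformly $O_P(\log r_n/r_n)$. Hence, uniformly in $z$,
$$|\hat\varepsilon-\varepsilon|+|\hat\nu-\nu|\le O_P(\log r_n/r_n)+O_P(\sqrt d/r_n)\,\|\Sigma^{-1/2}V\|.$$
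We have $E\Ph\|\Sigma^{-1/2}V\|^4\le\kappa(d+1)^2$. So $\hat\varepsilon-\varepsilon$ and $\hat\nu-\nu$ are $O_P(\ell_n)$ in $L^4(\Ph)$, while $\varepsilon$ and $\nu$ are $O_P(1)$ in that norm. It follows that $\|\hat\varepsilon\hat\nu-\varepsilon\nu\|_n$, $\hat\sigma_\nu^2-\sigma_\nu^2$ and $\hat\rho-\rho$ are all $O_P(\ell_n)$. By Lemma \ref{l:rank}(iii),
$$\sup_x|\Ph[\hat\varepsilon I(x,X)]-h_3(x)|\le\|\hat\varepsilon-\varepsilon\|_n+\sup_x|\mu(\varepsilon I(x,X))|=O_P(\ell_n).$$
The two terms of $h_2$ are handled identically, with $\nu$ in place of $\varepsilon$. Since $\|\psi\|_n=O_P(1)$, we obtain $\|\hat\psi-\psi\|_n=O_P(\ell_n)$. Finally, the triangle inequality for the seminorm defined by $K$ gives $|\hat s-\tilde s|\le(\|K\|_{op}/n)^{1/2}\|\hat\psi-\psi\|_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cluster}]
The bounds \eqref{e:graph} apply, so $s_n^2\le P\psi^2/N=O(1/N)$. Since $\sum_gn_g^2\le\bar nn$, we have $\bar n/n\ge1/N$. Thus \eqref{e:cl} implies $(d+\log N)/N=o(s_n)$, and in particular $d=o(\sqrt N)$. Assumption \ref{a:grow} therefore holds with $r_n=\sqrt N$, and Theorem \ref{t:asy} gives $\hat\rho-\rho=\sum_g\Psi_g+o_P(s_n)$.

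The $\Psi_g$ are independent and centered. Lindeberg's condition implies both $\sum_g\Psi_g/s_n\to_DN(0,1)$ and, by Raikov's theorem, $\tilde s^2/s_n^2=\sum_g\Psi_g^2/s_n^2\to_P1$. As $\|K\|_{op}=\bar n$, Lemma \ref{l:var} and \eqref{e:cl} give $\hat s-\tilde s=o_P(s_n)$. Slutsky's lemma completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{s:mot}}

\begin{proof}[Proof of Lemma \ref{l:nottight}]
Use the sample from Step 2 of the proof of Theorem \ref{t:lower}, with $d=1$ and $P=P_0$. For a fixed bounded $f$, the sum in \eqref{e:bessel} is bounded by the tail of a convergent series. Hence $\sqrt n(Q-P)f\to_P0$. Given $T$, the observations are i.i.d., and $\Var_Qf\to\Var_Pf$. The central limit theorem for bounded arrays then gives the first claim.

For the second, $\sqrt n\{\hat R_X(T)-R_X(T)\}=\Gamma(T)+O_P(1)$. Since $\sum_kk^{-1}\cos2\pi kT$ has bounded second moment, $\Gamma(T)=-H/(2\pi)+O_P(1)$, and $H\to\infty$.
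\end{proof}

\begin{proof}[Proof of Lemma \ref{l:EW}]
Let $X$ be uniform on $[0,1]$, let $A:=\{\frac12<X\le\frac12+a\}$, and put
$$Y:=X+(\tfrac12-a)\ind_A-a\ind\{X>\tfrac12+a\}.$$
Then $Y$ is uniform, $\nu=X-\frac12$, $\sigma_\nu^2=1/12$ and $P|Y-X|\le a$. Also, $1-\rho=6P(Y-X)^2=O(a)$ and $\varepsilon=Y-X+(1-\rho)\nu$. We have $|\nu|\le a$ on $A$ and $|Y-X|\le a$ off $A$. So $\varepsilon\nu=O(a)$ uniformly on the support, and $\sigma_{EW}^2=O(a^2)$.

Next, $|h_3|\le P|\varepsilon|=O(a)$. Moreover, $P[\ind\{X\ge x\}\nu]=x(1-x)/2$ and $P[\ind\{Y\ge y\}\nu]=y(1-y)/2+O(a)$. Therefore, uniformly and almost surely,
$$\psi(Z)=6\{Y(1-Y)-X(1-X)\}+O(a)=-\tfrac32\ind_A+O(a).$$
Since $P(A)=a$, we conclude that $\sigma^2=9a/4+O(a^2)$.
\end{proof}

\end{document}
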